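\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Upper Bounds for Separable Matrices\\ by Covering Several Columns at Once}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In non-adaptive combinatorial group testing, a $d$-separable matrix ($d$-SM) identifies the defectives when their number is known to be exactly $d$. The known upper bound on its rate, $(4+o(1))\log_2 d/d^2$ as $d\to\infty$, is twice the bound for at most $d$ defectives. Similarly, for list-disjunctive matrices, which leave fewer than $\ell$ false positives, the known bound is multiplied by $\ell$. We ask whether these factors are needed, and we remove them. As $d\to\infty$, we prove the upper bound $(4/e+o(1))\log_2 d/d^2$ for $d$-SM, and the same bound for list-disjunctive matrices with any $\ell\le(\ln d)^{1/4}$. For matrices with $t$ rows and column weight $w$, where $w/d\to\infty$ and $2w^2\le t\le\frac12 wd\exp((\ln d)^{1/10})$, our method is tight: the largest number of columns is $d^{(1+o(1))w/d}$ for both families, as it is for disjunctive matrices.
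\end{abstract}

\section{Introduction}\label{sec:intro}

Group testing goes back to Dorfman~\cite{dorfman}. A few of $n$ elements are \textit{defective}, a \textit{test} tells whether a chosen subset contains a defective element, and one wants to find the defectives with few tests. The many versions of the problem are surveyed in~\cite{duhwang,ajs}.

We consider the \textit{non-adaptive combinatorial} model, where all $t$ tests are fixed in advance and must work for every admissible set of defectives. The efficiency of a design is measured by its \textit{rate} $(\log_2 n)/t$. The basic task is to identify at most $d$ defectives, and it has two standard relaxations. The decoder may be told that there are exactly $d$ defectives, or it may be allowed to return a list with a few extra elements. This paper is about how much these relaxations can give.

\subsection{Related works}

Kautz and Singleton~\cite{ks} introduced disjunctive matrices ($d$-DM) and separable matrices. Following Goshkoder, Polyanskii and Vorobyev~\cite{gpv}, we write $d$-SM when the number of defectives is exactly $d$, and $\bar d$-SM when it is at most $d$. The paper~\cite{gpv} proves probabilistic lower bounds for both classes and for list-decoding separable matrices (LDSM), which admit fast decoding~\cite{vorobyev}. Its bounds reward the knowledge of $d$: for $d=6$ they equal $0.037$ for $d$-SM and $0.028$ for $\bar d$-SM.

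The known upper bounds reward it too. D'yachkov and Rykov~\cite{dr82} proved that the rate of $d$-DM, and hence of $\bar d$-SM, is at most $(2+o(1))\log_2 d/d^2$; see also~\cite{ruszinko,furedi}. For $d$-SM, the bound recorded in~\cite{lectures,gpv} is $(4+o(1))\log_2 d/d^2$. It corresponds to the case $\ell=2$ of the bound $(2\ell+o(1))\log_2 d/d^2$ of~\cite{dvps} for the list-disjunctive matrices of~\cite{dr83}, in which no $d$ columns cover $\ell$ other columns. Related bounds for selectors appear in~\cite{dgv}. Chen and Hwang~\cite{ch} showed that adding at most one row turns a $2d$-SM into a $d$-DM, which costs a factor of $4$ in bounds of this form. Recently, Huang and Liu~\cite{hl} and Hu and Zhang~\cite{hz} settled the Erd\H{o}s--Frankl--F\"uredi conjecture on when a $d$-DM can have more columns than rows. Their results concern $n$ close to $t$ and do not bound the rate.

The factor $\ell$ is what one gets by covering the $\ell$ columns separately, with $d/\ell$ columns for each. It looks natural, since for fixed $\ell$ the random coding lower bound, which has order $\ell/d^2$, is also proportional to $\ell$~\cite{dvps}. The comparison of $d$-SM and $\bar d$-SM in~\cite{gpv} leads us to the following question.

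\begin{quote}
\emph{Must the upper bound double when the number of defectives is known, and must it grow with the list size? Or can several columns be covered at the price of one?}
\end{quote}

\subsection{Our contribution}

We show that several columns can be covered at the price that the classical counting argument pays for one. All our bounds are for large $d$.
\begin{itemize}
\item We prove that the rate of $d$-SM, and therefore of LDSM with any list size, is at most $(4/e+o(1))\log_2 d/d^2$. This improves the known bound by a factor of $e$ (Corollary~\ref{cor:sm}).
\item We prove the same bound for list-disjunctive matrices, uniformly in $\ell\le(\ln d)^{1/4}$ (Theorem~\ref{th:rate}). So the leading constant does not depend on $\ell$ in this range. The bound is false for $\ell=\lceil 3\log_2 d\rceil$.
\item For column weights and lengths near those of the Kautz--Singleton construction, we find the logarithm of the largest number of columns up to a factor $1+o(1)$ (Corollary~\ref{cor:tight}). It is the same for $d$-DM, for $d$-SM and for lists with $\ell\le(\ln d)^{1/4}$.
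\end{itemize}
Table~\ref{tab:comparison} compares the bounds. In its first row, the constant $4/e$ already follows from a standard averaging step and the bound of~\cite{eff} for constant-weight matrices. The new method is needed for the other two rows.

\begin{table}[htbp]
\centering
\caption{The constant $c$ in the upper bound $(c+o(1))\log_2 d/d^2$ on the rate, $d\to\infty$.}
\label{tab:comparison}
\begin{tabular}{|c|c|c|}
\hline
Family & Known & This work\\
\hline\hline
$d$-DM, $\bar d$-SM & $2$~\cite{dr82} & $\mathbf{4/e\approx 1.472}$\\
\hline
$d$-SM, $(d,n^{1/d})$-LDSM & $4$~\cite{lectures} & $\mathbf{4/e}$\\
\hline
$(d,\ell)$-list-disjunctive, $\ell$ fixed & $2\ell$~\cite{dvps} & $\mathbf{4/e}$\\
\hline
\end{tabular}
\end{table}

\subsection{Applications}

List-disjunctive matrices form the first stage of two-stage testing~\cite{dgv}, after which fewer than $d+\ell$ elements are tested individually. Theorem~\ref{th:rate} bounds the rate of this stage for $\ell\le(\ln d)^{1/4}$. By Proposition~\ref{prop:sm}, it also applies to designs that determine a set of exactly $d$ defectives up to a bounded number of mistakes. Finally, it applies to $d$-cancellative codes~\cite{canc}, because in such a code no $d$ columns cover two others.

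\subsection{Paper organization}

Section~\ref{sec:prelim} gives the definitions. Section~\ref{sec:weight} states the results for matrices of bounded column weight, and Section~\ref{sec:rates} those for arbitrary matrices. Section~\ref{sec:conclusion} lists what remains open. The two covering lemmas are proved in Appendix~A, and the theorems in Appendix~B.

\section{Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$. A design is a binary $t\times n$ matrix $C$. We call its rows \textit{points} and identify each column $c_i$ with the set of points where it has a one. The \textit{weight} of $c_i$ is $|c_i|$. Columns with different indices are regarded as different, even if they are equal as sets. The \textit{outcome} for a set $D\subset[n]$ of defectives is $\bigcup_{i\in D}c_i$. A collection of columns \textit{covers} a set if its union contains that set.

\begin{definition}
A matrix is a \textit{$d$-SM} (a \textit{$\bar d$-SM}) if different sets $D$ of size exactly $d$ (at most $d$) have different outcomes. It is a \textit{$(d,L)$-LDSM} (a \textit{$(\bar d,L)$-LDSM}) if, in addition, each of these outcomes contains at most $L$ columns.
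\end{definition}

\begin{definition}
A matrix is \textit{$(d,\ell)$-list-disjunctive}, or a \textit{$(d,\ell)$-LDM}, if no collection of at most $d$ columns covers $\ell$ columns outside this collection. A $(d,1)$-LDM is called a \textit{$d$-DM}.
\end{definition}

A $d$-DM is a $\bar d$-SM, and it is a $(d,\ell)$-LDM for every $\ell$. The next observation is standard; see~\cite{dvps} for the case $j=1$.

\begin{proposition}\label{prop:sm}
Let $1\le j\le d$ and $n\ge d+j$. Suppose that any two $d$-sets $D_1,D_2$ with the same outcome satisfy $|D_1\setminus D_2|<j$. Then $C$ is a $(d-j,2j)$-LDM. In particular, a $d$-SM with more than $d$ columns is a $(d-1,2)$-LDM.
\end{proposition}

\begin{proof}
Suppose that a set $S$ of at most $d-j$ columns covers $2j$ other columns. Enlarge $S$ to size $d-j$, avoiding these columns, and split them into halves $T_1,T_2$. Then $S\cup T_1$ and $S\cup T_2$ have the same outcome, a contradiction.
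\end{proof}

The \textit{largest rate} of a family is $\limsup_{t\to\infty}t^{-1}\log_2 N(t)$, where $N(t)$ is the largest number of columns in a matrix of the family with $t$ rows. We denote these rates by $R_{\rm DM}(d)$, $R_{\rm SM}(d)$, $R_{\rm SM}(\bar d)$, $R_{\rm LDSM}(d,L)$, $R_{\rm LDSM}(\bar d,L)$ and $R_{\rm LDM}(d,\ell)$. Entropy $H$ and mutual information $I$ are measured in nats. We put
\[
\lambda(d)=\exp\big((\ln d)^{1/10}\big).
\]
This function is $d^{o(1)}$ and grows faster than every power of $\ln d$.

\section{Results for matrices of bounded weight}\label{sec:weight}

Erd\H{o}s, Frankl and F\"uredi~\cite{eff} proved that a $d$-DM with columns of weight $w$ has at most $\binom{t}{m}/\binom{w-1}{m-1}$ columns, where $m=\lceil w/d\rceil$. If $t=wd^{1+o(1)}$ and $w/d\to\infty$, this bound is $d^{(1+o(1))w/d}$. Covering $\ell$ columns separately would multiply the exponent by $\ell$. Our main theorem keeps it unchanged.

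\begin{theorem}\label{th:weight}
For every $\eps>0$ there is $d_0$ such that the following holds for all $d\ge d_0$, $1\le\ell\le2(\ln d)^{1/4}$ and real $w>0$. If a $t\times n$ $(d,\ell)$-LDM has columns of weight at most $w$, and $t\le\lambda(d)\,wd$, then
\[
n\le d^{\,(1+\eps)w/d+7}.
\]
\end{theorem}

\textbf{Idea of the proof.} If $n$ is larger, then a typical piece of a column, of size $m\approx w/d$, lies in many other columns. Take a random column $B$, take $\ell$ independent pieces of it, and extend them to random columns $X_1,\dots,X_\ell$. Given $X_1,\dots,X_\ell$, the column $B$ is still random, and it covers a piece of each of them. We want about $d$ values of $B$ whose pieces almost partition all the $X_a$ simultaneously.

Independent samples of $B$ would leave a constant fraction of the points uncovered. The usual remedy is R\"odl's nibble~\cite{rodl}, but its standard form needs pieces of bounded size, whereas here $m$ grows linearly with $t$. We instead add one column at a time and keep the uncovered part close to a uniformly random set, using a sequential coupling as in Marton's proof of the blowing-up lemma~\cite{marton}. This works if a noisy observation of the other $\ell-1$ pieces says little about the remaining one. We secure this by passing to a subfamily of columns on which the entropy of a random piece is stable under further restriction.

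Conditionally independent copies are familiar from entropy proofs of Sidorenko-type inequalities~\cite{szegedy}, and the choice of the subfamily is in the spirit of correlation rounding~\cite{rt}. The full proof is in the appendices.

\medskip
For lengths near that of the Kautz--Singleton construction, the exponent in Theorem~\ref{th:weight} is optimal.

\begin{corollary}\label{cor:tight}
Let $d\to\infty$, and let the integers $w,t,\ell$ satisfy
\[
w/d\to\infty,\qquad 2w^2\le t\le\tfrac12\lambda(d)\,wd,\qquad 1\le\ell\le(\ln d)^{1/4}.
\]
For each of the families $d$-DM, $\bar d$-SM, $d$-SM and $(d,\ell)$-LDM, the largest number of columns in a matrix with $t$ rows and column weight $w$ is $d^{(1+o(1))w/d}$.
\end{corollary}

\section{Results for the largest rates}\label{sec:rates}

We now drop the restriction on the weight.

\begin{theorem}\label{th:rate}
For every $\eps>0$ there is $d_0$ such that, for all $d\ge d_0$ and $1\le\ell\le(\ln d)^{1/4}$, every $t\times n$ $(d,\ell)$-LDM satisfies
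\[
\log_2 n\le\left(\Big(\frac4e+\eps\Big)\frac{t}{d^2}+9\right)\log_2 d .
\]
In particular, $R_{\rm LDM}(d,\ell)\le(4/e+\eps)\log_2 d/d^2$ for these $d$ and $\ell$.
\end{theorem}

\textbf{Idea of the proof.} We first spend $d/2$ random columns, an averaging step that is standard for cover-free codes (see, e.g.,~\cite{lebedev}). This leaves at most about $2t/(ed)$ uncovered points in an average column. Then we apply Theorem~\ref{th:weight} with the remaining $d/2$ columns.

\medskip
By Proposition~\ref{prop:sm}, $R_{\rm SM}(d)\le R_{\rm LDM}(d-1,2)$. Hence Theorem~\ref{th:rate} gives the following.

\begin{corollary}\label{cor:sm}
As $d\to\infty$,
\[
R_{\rm SM}(d)\le\Big(\frac4e+o(1)\Big)\frac{\log_2 d}{d^2}.
\]
The same bound holds for $R_{\rm DM}(d)$, $R_{\rm SM}(\bar d)$, $R_{\rm LDSM}(d,L)$ and $R_{\rm LDSM}(\bar d,L)$ with any $L$, since all these matrices are $d$-SM.
\end{corollary}

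\begin{remark}\label{rem:limits}
Some restrictions on $\ell$ and $t$ are necessary. Split $t=wq$ points into $w$ groups of size $q$, and let every column choose a random point in each group. Given $d$ columns cover $\ell$ given other columns with probability at most $(d/q)^{\ell w}$. So a $(d,\ell)$-LDM exists whenever $n^{d+\ell}<(q/d)^{\ell w}$. With $q=2d$ this gives $R_{\rm LDM}(d,\ell)\ge\ell/(2d(d+\ell))$, and Theorem~\ref{th:rate} fails for $\ell=\lceil3\log_2 d\rceil$. With $q=\lceil d^{1+\gamma}\rceil$, it shows that $\lambda(d)$ in Theorem~\ref{th:weight} cannot be replaced by a fixed positive power of $d$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

For large $d$, we have proved a single upper bound $(4/e+o(1))\log_2 d/d^2$ on the rates of disjunctive matrices, of separable matrices with a known number of defectives, and of list-disjunctive matrices with $\ell\le(\ln d)^{1/4}$. In the range of Corollary~\ref{cor:tight}, the true exponents of these families agree asymptotically.

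We do not prove that the unrestricted rates $R_{\rm SM}(d)$ and $R_{\rm DM}(d)$ are asymptotically equal. Each is still known only up to a factor of order $\log d$, and our bounds say nothing about small $d$. In view of Remark~\ref{rem:limits}, it would be interesting to know whether Theorem~\ref{th:rate} holds for all $\ell=o(\log d)$.

\section*{Appendix A}

\subsection*{A rounding lemma}

We call the elements of $[M]\times[s]$ \textit{cells}. We identify a vector $v\in[s]^M$ with the set of cells $\{(j,v_j):j\in[M]\}$, and a sequence $(Y_1,\dots,Y_M)$ of subsets of $[s]$ with the set $\{(j,y):y\in Y_j\}$.

Let $\sigma$ be a random vector in $[s]^M$ and let $k\in[s]$. The \textit{$k$-blur} of $\sigma$ is the random sequence $Y=(Y_1,\dots,Y_M)$, where $Y_j$ is a uniformly random $k$-subset of $[s]$ containing $\sigma_j$, drawn with fresh randomness for each $j$. Put
\[
\Delta_k=\sum_{j=1}^M\E\; d_{\rm TV}\big(\mathrm{Law}(\sigma_j\mid Y_1,\dots,Y_{j-1}),\ \mathrm{Unif}[s]\big),
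\]
where $d_{\rm TV}$ is the total variation distance.

\begin{lemma}\label{lem:round}
Let $V\subset[s]^M$, and let $k_0$ be an integer with $0\le k_0\le s/2$. There are at most $s$ vectors of $V$ whose union misses at most
\begin{equation}\label{eq:round}
2k_0M+sM\Pr(\sigma\notin V)+2\sum_{k=k_0+1}^{s-k_0}\Delta_k
\end{equation}
cells.
\end{lemma}

\begin{proof}
Let $Y^k$ be the $k$-blur of $\sigma$, and let $U^k$ be a sequence of $M$ independent uniform $k$-subsets of $[s]$.

\textbf{Coupling.} We claim that $Y^k$ and $U^k$ can be coupled so that
\begin{equation}\label{eq:couple}
\E|Y^k\setminus U^k|=\E|U^k\setminus Y^k|\le\Delta_k .
\end{equation}
Generate their coordinates in order. At step $j$, let $\nu$ be the conditional law of $\sigma_j$ given the values of $Y^k_1,\dots,Y^k_{j-1}$ generated so far. Draw $(y,y')$ from an optimal coupling of $\nu$ and the uniform law. Let $Y^k_j$ be a uniform $k$-set containing $y$, and let $U^k_j$ be its image under the transposition of $y$ and $y'$.

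Then $Y^k_j$ has the correct conditional law. Given the whole past, $U^k_j$ is a uniform $k$-set containing a uniform element, so it is uniform. The two sets differ by at most one exchange, and they coincide if $y=y'$. This proves~\eqref{eq:couple}.

\textbf{One step.} For a set $R$ of cells, let $f_i(R)$ be the least number of cells of $R$ missed by the union of at most $i$ vectors of $V$. Clearly
\begin{equation}\label{eq:lip}
f_i(R)\le f_i(R')+|R\setminus R'| .
\end{equation}
Using the vector $\sigma$ itself whenever it belongs to $V$, we get
\begin{equation}\label{eq:use}
f_{i+1}(Y^k)\le f_i(Y^k\setminus\sigma)+M\cdot\mathbf 1\{\sigma\notin V\}.
\end{equation}
Given $\sigma$, the complement of $Y^k_j\setminus\{\sigma_j\}$ is a uniform $(s-k+1)$-set containing $\sigma_j$. So the complement of $Y^k\setminus\sigma$ is distributed as $Y^{s-k+1}$. By~\eqref{eq:couple} applied to the complements, $Y^k\setminus\sigma$ can be coupled with $U^{k-1}$ so that on average at most $\Delta_{s-k+1}$ of its cells lie outside $U^{k-1}$. Together with \eqref{eq:couple}--\eqref{eq:use}, this gives
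\[
\E f_{i+1}(U^k)\le \E f_i(U^{k-1})+M\Pr(\sigma\notin V)+\Delta_k+\Delta_{s-k+1}.
\]

\textbf{Summation.} Add these inequalities for $k=k_0+1,\dots,s-k_0$, with $i=k-k_0-1$. We have $f_0(U^{k_0})=k_0M$. By~\eqref{eq:lip}, we also have $f_{s-2k_0}([M]\times[s])\le f_{s-2k_0}(U^{s-k_0})+k_0M$. The lemma follows.
\end{proof}

\subsection*{Covering several sets at once}

\begin{lemma}\label{lem:cover}
Let $\ell,m,s,J,K$ be positive integers with $K\ge3\ell^2$ and $\binom tm\le(Ks^2)^m$, and put
\[
\delta=\frac{3\ln K}{J}+\frac{2\ell\ln(Ks^2)}{K}.
\]
Let $\mathcal F$ be an indexed family of at least $(sK^{4\ell J})^m$ subsets of $[t]$. Suppose that every member has size $ms$, and that any two different members share at most $Km$ points. Then there are $\ell$ different members $x_1,\dots,x_\ell$ and at most $s$ other members whose union $W$ satisfies
\[
\sum_{a=1}^\ell|x_a\setminus W|\le6\sqrt\delta\,\ell ms .
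\]
\end{lemma}

\begin{proof}
We may assume that $\delta\le1$, since otherwise $W=\emptyset$ suffices. The plan is to choose a subfamily, define random members $X_1,\dots,X_\ell$ in it, bound a mutual information, and apply Lemma~\ref{lem:round}.

List the points of each member $x$ in increasing order, and cut the list into $m$ consecutive \textit{blocks} of size $s$. A \textit{piece} of $x$ is a set with exactly one point in each block. Thus $x$ has $s^m$ pieces, indexed by $[s]^m$.

Two different members have at most $K^m$ common pieces. Indeed, the $j$-th smallest point of a common piece lies in the $j$-th block of both members. If these two blocks share $r_j$ points, then $\sum_j r_j\le Km$, and hence $\prod_j r_j\le K^m$.

\textbf{Choice of a subfamily.} For nonempty $A\subset\mathcal F$, let $g(A)$ be the entropy of a uniform piece of a uniform member of $A$. Since pieces are $m$-subsets of $[t]$,
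\begin{equation}\label{eq:upper}
g(A)\le m\ln(Ks^2).
\end{equation}
If $|A|\ge s^m$, two independent such pieces coincide with probability at most
\[
|A|^{-1}s^{-m}+K^ms^{-2m}\le K^{2m}s^{-2m}.
\]
Entropy is at least the negative logarithm of the collision probability, so $g(A)\ge m\ln(s^2/K^2)$.

Put $Q=K^{4\ell m}$. For $0\le i\le J$, let $g_i$ be the minimum of $g(A)$ over all subfamilies of size $s^mQ^i$. Such subfamilies exist by the assumption on $|\mathcal F|$. We have $g_J-g_0\le3m\ln K$, so there is $i\ge1$ with
\begin{equation}\label{eq:stable}
g_i-g_{i-1}\le\frac{3m\ln K}{J}.
\end{equation}
Fix this $i$ and a subfamily $A$ of size $s^mQ^i$ with $g(A)=g_i$.

A distribution on $A$ whose probabilities are all at most $Q/|A|$ is a convex combination of uniform distributions on subsets of size $|A|/Q$. By concavity of entropy, we obtain the following property.
\begin{itemize}
\item[$(*)$] If a random member of $A$ takes each value with probability at most $Q/|A|$, then a uniform piece of it has entropy at least $g_{i-1}$.
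\end{itemize}

\textbf{The random members.} Let $B$ be uniform in $A$. For each $a\in[\ell]$, independently given $B$, choose a uniform piece $\Pi_a$ of $B$, and then choose $X_a$ uniformly among the members of $A$ that have $\Pi_a$ as a piece. Let $\sigma^a\in[s]^m$ be the index of $\Pi_a$ in $X_a$. The pair $(X_a,\Pi_a)$ has the same law as $(B,\Pi_a)$. Hence $\sigma^a$ is uniform and independent of $X_a$.

Write $p(\pi)=\Pr(\Pi_a=\pi)$, and call $\pi$ \textit{rare} if $p(\pi)<K^{-1}(Ks^2)^{-m}$. Then $\Pi_a$ is rare with probability at most $1/K$. If $\pi$ is not rare, the number of members of $A$ that have it as a piece is
\[
p(\pi)\,|A|\,s^m\ge QK^{-m-1}\ge K.
\]
Consequently, for $b\ne a$,
\begin{equation}\label{eq:distinct}
\Pr(\Pi_a\text{ is rare or }X_a=B)\le\frac2K,\qquad \Pr(X_a=X_b)\le\frac2K .
\end{equation}

\textbf{Estimation of the information.} Fix an integer $k$ with $s/K\le k\le s$. Let $Y^a$ now denote the $k$-blur of $\sigma^a$. Put $Z_a=(X_a,Y^a)$ and $Z_{-a}=(Z_b)_{b\ne a}$. We claim that
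\begin{equation}\label{eq:info}
I(\Pi_a;Z_{-a})\le\delta m .
\end{equation}
This is trivial for $\ell=1$, so let $\ell\ge2$.

Let $P$ be the common law of the $Z_b$. Let $G_b$ be the event that $\Pi_b$ is not rare and $X_b\ne B$. Given $Z_b$, the piece $\Pi_b$ is uniform on $k^m$ pieces of $X_b$. Moreover, $B\to\Pi_b\to Z_b$ is a Markov chain. Take $u\in A$ and a possible value $z=(x,y)$ of $Z_b$ with $x\ne u$. Bayes' formula gives
\begin{align*}
\Pr(Z_b=z,\,G_b\mid B=u)
&=P(z)\sum_{\pi\text{ not rare}}\frac{\Pr(\Pi_b=\pi\mid B=u)\,\Pr(\Pi_b=\pi\mid Z_b=z)}{p(\pi)}\\
&\le P(z)\cdot K^m\cdot s^{-m}k^{-m}\cdot K(Ks^2)^m\ \le\ K^{4m}P(z),
\end{align*}
because only the common pieces of $u$ and $x$ contribute. For $x=u$ the left-hand side is zero. Let $G=\bigcap_{b\ne a}G_b$. By conditional independence, for every $\mathbf z=(z_b)_{b\ne a}$,
\begin{equation}\label{eq:joint}
\Pr(B=u,\ Z_{-a}=\mathbf z,\ G)\le\frac{K^{4m(\ell-1)}}{|A|}\prod_{b\ne a}P(z_b).
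\end{equation}

Call $\mathbf z$ \textit{typical} if $\Pr(Z_{-a}=\mathbf z,\,G)\ge K^{-1}\prod_{b\ne a}P(z_b)$. Summing over the other values of $\mathbf z$, we see that the probability that $G$ holds and $Z_{-a}$ is not typical is at most $1/K$. Therefore, by~\eqref{eq:distinct}, with probability at least $1-2\ell/K$ the event $G$ holds and $Z_{-a}$ is typical. For typical $\mathbf z$, inequality~\eqref{eq:joint} yields
\[
\Pr(B=u\mid Z_{-a}=\mathbf z,\ G)\le\frac{K^{4m(\ell-1)+1}}{|A|}\le\frac{Q}{|A|}.
\]
Under this conditioning $\Pi_a$ is still a uniform piece of $B$, so $(*)$ applies. Hence
\[
H(\Pi_a\mid Z_{-a})\ge H(\Pi_a\mid Z_{-a},\mathbf 1_G)\ge\Big(1-\frac{2\ell}{K}\Big)g_{i-1}.
\]
Since $H(\Pi_a)=g_i$, the claim~\eqref{eq:info} follows from \eqref{eq:upper} and~\eqref{eq:stable}.

\textbf{Rounding.} Put $M=\ell m$, $\sigma=(\sigma^1,\dots,\sigma^\ell)\in[s]^M$ and $\mathbf X=(X_1,\dots,X_\ell)$. For a value $\mathbf x=(x_1,\dots,x_\ell)$ of $\mathbf X$, the cells correspond to the pairs $(a,\text{a point of }x_a)$. Let $V(\mathbf x)$ consist of the vectors whose $M$ points all lie in a single member of $\mathcal F$ other than $x_1,\dots,x_\ell$.

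Apply Lemma~\ref{lem:round} to the conditional law of $\sigma$ given $\mathbf X=\mathbf x$, with $V=V(\mathbf x)$ and $k_0=\lfloor s/K\rfloor$. Denote the resulting quantities by $\Delta_k(\mathbf x)$, and the bound~\eqref{eq:round} by $F(\mathbf x)$. We estimate $\E F(\mathbf X)$.

We have $\sigma\in V(\mathbf X)$ unless $B$ is one of the $X_a$. By~\eqref{eq:distinct}, the latter event has probability at most $2\ell/K$.

Next, let $k_0<k\le s$, so that~\eqref{eq:info} holds, and put
\[
D_{a,j}=\ln s-H\big(\sigma^a_j\mid\mathbf X,\,Y^1,\dots,Y^{a-1},\,Y^a_1,\dots,Y^a_{j-1}\big).
\]
The sets $Y^a_1,\dots,Y^a_{j-1}$ are drawn from $\sigma^a_1,\dots,\sigma^a_{j-1}$ with fresh randomness. So the entropy above is at least $H(\sigma^a_j\mid X_a,Z_{-a},\sigma^a_1,\dots,\sigma^a_{j-1})$. Using the chain rule and $H(\sigma^a\mid X_a)=m\ln s$, we get
\[
\sum_{j=1}^mD_{a,j}\le I(\sigma^a;Z_{-a}\mid X_a)\le I(X_a,\Pi_a;Z_{-a})=I(\Pi_a;Z_{-a})\le\delta m .
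\]
The equality holds because $X_a$ is drawn from $\Pi_a$ with fresh randomness. By Pinsker's inequality and concavity of the square root,
\[
\E\Delta_k(\mathbf X)\le\sum_{a,j}\sqrt{D_{a,j}/2}\le M\sqrt{\delta/2}.
\]
Since $2\ell/K\le\delta\le\sqrt\delta$, we conclude that
\[
\E F(\mathbf X)\le sM\Big(\frac2K+\frac{2\ell}K+\sqrt{2\delta}\Big)\le4\sqrt\delta\,sM .
\]

By~\eqref{eq:distinct}, the members $X_1,\dots,X_\ell$ are all different with probability at least $1-\ell^2/K\ge2/3$. As $F\ge0$, some $\mathbf x$ with different entries has $F(\mathbf x)\le6\sqrt\delta\,sM$. For each vector supplied by Lemma~\ref{lem:round}, take a member other than $x_1,\dots,x_\ell$ that contains its points. The union of these members is the required $W$.
\end{proof}

\section*{Appendix B}

\subsection*{Proof of Theorem~\ref{th:weight}}

\begin{proof}
We may assume that $w\le t$, since otherwise $w$ can be replaced by $t$. Fix $\theta\in(0,1/2)$ with $1/(1-\theta)<1+\eps$. Write $\lambda=\lambda(d)$ and put
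\begin{gather*}
s_0=\lfloor(1-\theta)d\rfloor,\qquad m=\lceil w/s_0\rceil+2,\qquad m'=\lfloor m/3\rfloor,\\
K=\lceil\lambda^2\rceil,\qquad J=\lceil(\ln d)^{5/8}\rceil,\qquad n_1=(dK^{4\ell J})^m .
\end{gather*}
Then $w\le ms_0$, $t/m\le\lambda d^2$ and $m/5\le m'\le t$. All asymptotic estimates below refer to $d\to\infty$ and are uniform in $t$, $w$ and $\ell$.

Since $\frac14+\frac58+\frac1{10}<1$, we have $K^{4\ell J}=d^{o(1)}$. Hence $d^3n_1\le d^{(1+\eps)w/d+7}$ for large $d$. It therefore suffices to assume $n\ge d^3n_1$ and to find $\ell$ columns covered by at most $d$ others.

\textbf{Reserved columns.} This step is the own-subset argument of~\cite{eff,furedi}. For each set of at most $m'$ points that lies in some column, reserve one column containing it. The number of reserved columns is at most
\[
(et/m')^{m'}\le(5e\lambda d^2)^{m/3}\le d^m\le n_1 .
\]
Call the other columns \textit{free}. Any subset $E$ of a free column is covered by at most $\lceil|E|/m'\rceil\le5|E|/m+1$ reserved columns.

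\textbf{Removing large intersections.} For each free column $c$, start from the set $c'=c$. While some other free column contains more than $Km$ points of $c'$, delete these points from $c'$ and call that column a \textit{helper} of $c$. A column gets at most $w/(Km)\le d/K$ helpers, and they cover $c\setminus c'$. The final sets $c'$ of two different free columns share at most $Km$ points.

The graph that joins each free column to its helpers has average degree at most $2d$. So it has an independent set containing at least a $1/(2d+1)$ fraction of the free columns. Within this set, keep the columns with the most frequent value $s$ of $\lfloor|c'|/m\rfloor\in\{0,\dots,s_0\}$. At least
\[
\frac{(d^3-1)n_1}{(2d+1)d}\ge n_1
\]
columns are kept. For each kept column choose a subset of $c'$ of size exactly $ms$, and let $\mathcal F$ be the family of these subsets.

\textbf{Covering.} Suppose first that $s\ge2d/\sqrt\lambda$. Then $\binom tm\le(e\lambda d^2)^m\le(Ks^2)^m$. Also $K\ge3\ell^2$ and $|\mathcal F|\ge n_1\ge(sK^{4\ell J})^m$. So Lemma~\ref{lem:cover} applies, with
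\[
\delta=O\big((\ln d)^{-21/40}\big),\qquad \ell\sqrt\delta=O\big((\ln d)^{-1/80}\big)=o(1).
\]
It gives $x_1,\dots,x_\ell\in\mathcal F$ and at most $s_0$ other kept columns whose union $W$ satisfies
\[
\sum_a|x_a\setminus W|=o(md).
\]
If $s<2d/\sqrt\lambda$, the same estimate holds for any $\ell$ members of $\mathcal F$ with $W=\emptyset$, because $\ell/\sqrt\lambda=o(1)$.

Let $c_1,\dots,c_\ell$ be the columns corresponding to $x_1,\dots,x_\ell$. Since $|c_a'\setminus x_a|<m$, the sets $c_a'\setminus W$ have total size $o(md)$. They are therefore covered by $o(d)$ reserved columns. The sets $c_a\setminus c_a'$ are covered by at most $\ell d/K=o(d)$ helpers. None of these reserved columns or helpers is a kept column. Thus $c_1,\dots,c_\ell$ are covered by at most $s_0+o(d)\le d$ other columns, a contradiction.
\end{proof}

\subsection*{Proof of Corollary~\ref{cor:tight}}

\begin{proof}
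The upper bound for $(d,\ell)$-LDM is Theorem~\ref{th:weight}. For the other three families, apply Proposition~\ref{prop:sm} and then Theorem~\ref{th:weight} with the parameters $(d-1,2)$. This is allowed because $\frac12\lambda(d)d\le\lambda(d-1)(d-1)$ for large $d$.

For the lower bound we use the construction of~\cite{ks}. Take a prime $q$ with $w\le q\le2w$ and a $w$-subset $T$ of $\mathbb F_q$. As columns, take the graphs in $T\times\mathbb F_q$ of all polynomials of degree less than $\lceil w/d\rceil$, and pad the matrix with zero rows to length $t\ge wq$. The columns have weight $w$, and two of them share fewer than $w/d$ points. Hence the matrix is a $d$-DM and belongs to all four families. It has $q^{\lceil w/d\rceil}\ge d^{w/d}$ columns.
\end{proof}

\subsection*{Proof of Theorem~\ref{th:rate}}

\begin{proof}
Put $r=\lfloor d/2\rfloor$ and $d'=d-r$. Let $p_u$ be the fraction of columns that contain the point $u$, and let $W$ be the union of $r$ independent uniformly random columns. Then
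\[
\E\,\frac1n\sum_{i=1}^n|c_i\setminus W|=\sum_{u=1}^tp_u(1-p_u)^r\le\sum_{u=1}^tp_ue^{-rp_u}\le\frac t{er}.
\]
Fix a set $S$ of at most $r$ columns whose union $W$ makes this average at most $t/(er)$. Put $w=(1+1/d)\,t/(er)$. By Markov's inequality, at least $n/(d+1)$ columns satisfy $|c_i\setminus W|\le w$.

For those of them that are not in $S$, take the sets $c_i\setminus W$ as the columns of a new matrix with $t$ rows. The new matrix is a $(d',\ell)$-LDM, since adding $S$ to a forbidden cover in it gives a forbidden cover in the original matrix.

For large $d$ we have $t\le erw\le\lambda(d')\,wd'$ and $\ell\le2(\ln d')^{1/4}$. Moreover, $w/d'=(4/e+o(1))\,t/d^2$. Theorem~\ref{th:weight}, applied with $\eps/2$, now gives
\[
\frac n{d+1}-r\le d^{\,(4/e+\eps)t/d^2+7}
\]
for large $d$. Hence $n\le d^{\,(4/e+\eps)t/d^2+9}$. Taking logarithms gives the first assertion. Dividing by $t$ and letting $t\to\infty$ gives the second.
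\end{proof}

\end{document}
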